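\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}

\title{Q-learning for noise-free Markovian jump linear systems with known transition probabilities: Finite-time optimality and the cost of learning}
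\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Q-learning along one trajectory of an unknown, noise-free, mean-square stabilizable Markovian jump linear system with $N$ modes, $n$ states and $m$ inputs. The state and mode are measured, and the transition probabilities are known. We give an algorithm that needs neither a rank condition on the data nor an initial stabilizing gain. It stores at most $d\le N(n+m)$ new samples, where $d$ is the number of data directions missing at the start, and its input is exactly optimal after a time of finite mean. Under mean-square detectability, the closed loop is mean-square stable, including the learning period. For positive definite state weights, the total expected cost is at most $(1+\delta)^2F_d$ times the optimum, for any chosen $\delta>0$ and nonzero initial state. Here $F_0=1$, $F_{j+1}=(1+\kappa F_j)^2/(4\kappa F_j)$, and $\kappa$ is the largest ratio of the optimal Q-function to the stage cost. For every $d\ge1$ and $\kappa>1$, scalar examples show that no controller can guarantee a factor below $F_d$. Without initial data, the resulting exponent $N(n+m)$ of $\kappa$ is optimal when $m=1$, $N>n$ and all transition probabilities are positive. The algorithm uses exact arithmetic and limits of value iterations, and its planning step during learning may take exponential time.
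\end{abstract}

\section{Introduction}

Markovian jump linear systems (MJLSs) describe plants whose linear dynamics are selected by a finite Markov chain, as happens with packet losses or component failures. When the model is available, the optimal quadratic controller is obtained from coupled algebraic Riccati equations \citep{costa}. The usual structural hypothesis is mean-square stabilizability, which permits individual modes to be unstabilizable.

Several learning methods have been developed for an unavailable model. \citet{aya} use temporal differences when the transition probabilities are unknown. \citet{jansch} study policy gradients, \citet{huang} off-policy iteration, and \citet{bianchi} stabilization from previously collected data. \citet{sattar} allow process noise and unknown transition probabilities, and obtain square-root regret with high probability starting from a stabilizing controller. In continuous time, \citet{zhang} prove convergence of Q-learning given an initial stabilizer and rank conditions on the data.

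The closest work is that of \citet{badfar}. For noise-free dynamics and known transition probabilities, their Theorem~3 states that the gains of a least-squares Q-learning iteration converge to the optimal gains, without an initial stabilizer. The result has two limitations. First, it needs an invertible regression in every mode at every iteration, and on some stabilizable plants no input can provide this. Second, it concerns the limiting gains and does not bound the trajectory on which they are learned. Their algorithm can incur infinite expected cost before its first gain update (Section~\ref{sec:examples}).

The cost of learning without a stabilizer is better understood when there is one mode. For controllable systems of size $\mathcal L$, \citet{chen} bound the start-up cost between $2^{\Omega(\mathcal L)}$ and $2^{O(\mathcal L\log\mathcal L)}$. Scalar problems with disturbances are treated by \citet{carruth} and \citet{ho}. The strategy of Chen and Hazan, which identifies first and controls afterwards, does not carry over to an MJLS. The learner cannot choose the mode, and the state may grow in mean square while it waits for the missing data. It must therefore stabilize the plant from incomplete data.

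This paper removes both limitations in the setting of \citet{badfar} and quantifies the cost of doing so. Under mean-square stabilizability, Theorem~\ref{th:conv} gives exactly optimal inputs after finitely many time steps, with no rank or ergodicity assumption. Theorem~\ref{th:cost} proves mean-square stability of the entire learning trajectory under detectability. For positive definite state weights, it also bounds the cost ratio by a number arbitrarily close to $F_d$. Theorem~\ref{th:exact} shows that $F_d$ is the best possible bound in terms of $d$ and $\kappa$. Theorem~\ref{th:exponent} treats learning with no initial data and positive transition probabilities. There the best exponent of $\kappa$ is exactly $N(n+1)$ if $m=1$ and $N>n$, and lies between $(N-2)(n+m)$ and $N(n+m)$ if $m\le n$ and $N\ge3$. Process noise is not treated, so these results do not subsume those of \citet{sattar}.

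Some ingredients come from earlier work. Giving an unknown transition the best possible continuation value is the optimism principle of R-max \citep{rmax}. Counting informative samples by dimension appears in \citet{kwik} and \citet{wen}, and online input design that increases the data rank appears in \citet{waarde}. Lemma~\ref{lem:kant} is a variant of the Kantorovich inequality. Here these ideas are combined with a value iteration indexed by subspaces, which keeps the optimistic Q-function quadratic under random switching.

Section~\ref{sec:background} states the problem, and Section~\ref{sec:vi} develops the value iteration. Section~\ref{sec:q} presents the Q-learning algorithm and its guarantees. Section~\ref{sec:sharp} contains the lower bounds and examples, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notation:} The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\preceq$ is the semidefinite order. A tuple of matrices is written $P=(P_1,\dots,P_N)$, with $\|P\|=\max_i\|P_i\|$. We write $z=(x,u)$ for the stacked state and input, and set $l=n+m$ and $D=Nl$. Densities are taken with respect to Lebesgue measure.

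\section{Background and problem statement}\label{sec:background}

This section introduces the plant, recalls the model-based solution, and specifies what the learner knows.

\subsection{System description}

Consider
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k=M_{\theta_k}z_k,\qquad M_i=[A_i\ \ B_i],
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$ and $n,m\ge1$. The mode $\theta_k$ is a Markov chain on $\Theta=\{1,\dots,N\}$ with transition matrix $\Phi=(p_{ih})$. The smallest positive entry of $\Phi$ is denoted by $p$. The initial condition $(x_0,\theta_0)$ is deterministic.

A \emph{controller} chooses $u_k$ as a measurable function of the observations up to time $k$ and of independent random seeds $\omega_0,\dots,\omega_k$. The seeds are independent of the chain. Let $\cF_k$ be generated by $\theta_0,\dots,\theta_k,\omega_0,\dots,\omega_{k-1}$, and let $\cF_k^+$ also include $\omega_k$. Given $Q_i\succeq0$ and $R_i\succ0$, the cost is
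\begin{equation}
\J=\E\sum_{k=0}^\infty r(z_k,\theta_k),\qquad r(z,i)=z^TW_iz,\qquad W_i=\operatorname{diag}(Q_i,R_i).
\end{equation}

\begin{definition}
A closed loop is \emph{mean-square stable} if $\sum_k\E\|x_k\|^2<\infty$ for every initial condition. The plant is \emph{mean-square stabilizable} if some feedback $u_k=-K_{\theta_k}x_k$ achieves this. It is \emph{mean-square detectable} if, for some matrices $L_i$, the autonomous MJLS with matrices $A_i-L_iQ_i^{1/2}$ is mean-square stable.
\end{definition}

Detectability holds automatically if all $Q_i\succ0$.

\begin{assumption}\label{as:stab}
The plant \eqref{eq:sys} is mean-square stabilizable.
\end{assumption}

\subsection{Model-based optimal controller}

Put $\cE_i(P)=\sum_hp_{ih}P_h$. Starting from $P^0=0$, define
\begin{equation}\label{eq:vi}
H_i^{j+1}=W_i+M_i^T\cE_i(P^j)M_i,\qquad x^TP_i^{j+1}x=\min_u z^TH_i^{j+1}z.
\end{equation}
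The following facts are standard \citep{costa}. We include the short argument.

\begin{lemma}\label{lem:model}
Under Assumption~\ref{as:stab}, $(P^j,H^j)$ increases to a fixed point $(P,H)$ of \eqref{eq:vi}. The least cost over all controllers is $\J^*=x_0^TP_{\theta_0}x_0$, and it is attained by
\[
u_k=-K_{\theta_k}x_k,\qquad K_i=(H_i^{uu})^{-1}H_i^{ux}.
\]
Conversely, if all $Q_i\succ0$ and \eqref{eq:vi} has a fixed point $\tilde P\succeq0$, then Assumption~\ref{as:stab} holds and $\tilde P=P$.
\end{lemma}

\begin{proof}
The form $x^TP_i^jx$ is the optimal $j$-step cost. It increases with $j$ and is bounded by the cost of a stabilizing gain. Its limit is thus a fixed point and a lower bound on every cost. Summing the fixed-point identity along the closed loop of $K$ shows that this bound is attained.

For the converse, the same summation shows that the gain associated with $\tilde P$ has finite cost, so it is stabilizing. Monotonicity of \eqref{eq:vi} gives $P\preceq\tilde P$. Along the stable closed loop of $K$,
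\[
x_0^T\tilde P_{\theta_0}x_0\le\E\sum_{k<t}r(z_k,\theta_k)+\E[x_t^T\tilde P_{\theta_t}x_t]\longrightarrow x_0^TP_{\theta_0}x_0.\qedhere
\]
\end{proof}

\begin{definition}
If all $Q_i\succ0$, the \emph{condition number} of the plant is the least $\kappa\ge1$ such that $H_i\preceq\kappa W_i$ for every $i\in\Theta$.
\end{definition}

\subsection{Problem statement}

\begin{assumption}\label{as:info}
The controller knows $\Phi,Q,R$ and observes $(x_k,\theta_k)$ exactly at time $k$.
\end{assumption}

The controller does not know $A$, $B$ or $\kappa$, and it cannot reset the plant. For each mode $i$ it keeps a \emph{memory} of samples $(z,M_iz)$. Let $V_i\subseteq\R^l$ be the span of the stored vectors $z$. For any $z\in V_i$, the vector $M_iz$ is then available as a linear combination of stored successors. The initial memory may be empty, and
\begin{equation}
d=D-\sum_{i\in\Theta}\dim V_i\quad\text{at time }0
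\end{equation}
is the number of missing directions. The aim is to reach the optimal input in finite time while keeping $\J$, counted from time $0$, as small as possible relative to $\J^*$. Assumptions~\ref{as:stab} and~\ref{as:info} are in force throughout Sections~\ref{sec:vi} and~\ref{sec:q}.

\section{Value iteration on the span of the data}\label{sec:vi}

In this section the memory is fixed. We construct a Q-function that counts the cost up to and including the first step that the data do not cover.

\subsection{Value iteration algorithm}

A \emph{pair} $(S,i)$ consists of a subspace $S\subseteq\R^n$ and a mode $i$. Its \emph{successors} are the pairs $(S^+,h)$ with $S^+=M_i(S\times\R^m)$ and $p_{ih}>0$.

\begin{definition}
The pair $(S,i)$ is \emph{covered} if $S\times\R^m\subseteq V_i$. It is \emph{closed} if it and all its iterated successors are covered.
\end{definition}

Set $\sJ^0_{S,i}=0$. For $z=(x,u)\in S\times\R^m$, define
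\begin{equation}\label{eq:dvi}
\begin{aligned}
\sQ^{j+1}_{S,i}(z)&=
\begin{cases}
r(z,i)+\sum_hp_{ih}\,\sJ^j_{S^+,h}(M_iz),&(S,i)\text{ covered},\\
r(z,i),&\text{otherwise},
\end{cases}\\
\sJ^{j+1}_{S,i}(x)&=\min_u\sQ^{j+1}_{S,i}(x,u).
\end{aligned}
\end{equation}
This recursion applies $M_i$ only to vectors in $V_i$, so it can be evaluated from the memory.

\subsection{Convergence proof of value iteration algorithm}

\begin{lemma}\label{lem:vi}
The functions in \eqref{eq:dvi} are nonnegative quadratic forms. They increase to limits $\sQ_{S,i}$ and $\sJ_{S,i}$ that satisfy \eqref{eq:dvi} without iteration indices, and
\[
\sQ_{S,i}(z)\le z^TH_iz,\qquad \sJ_{S,i}(x)\le x^TP_ix.
\]
If $(S,i)$ is closed, then $\sQ^j_{S,i}(z)=z^TH_i^jz$ on $S\times\R^m$ for every $j\ge1$.
\end{lemma}

\begin{proof}
Each operation in \eqref{eq:dvi} preserves order and maps nonnegative quadratic forms to nonnegative quadratic forms. Induction gives monotonicity in $j$ and $\sQ^j_{S,i}(z)\le z^TH_i^jz$. The limits therefore exist. The input block is at least $R_i\succ0$, so minimization over $u$ is continuous in the coefficients and commutes with the limit. A closed pair is covered and has only closed successors, so for such pairs the induction gives equality.
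\end{proof}

To test whether $(S,i)$ is closed, put $T_i^0=S\times\R^m$ and $T_h^0=\{0\}$ for $h\ne i$, and iterate
\begin{equation}\label{eq:test}
T_h^{t+1}=T_h^t+\sum_{g:\ p_{gh}>0,\ T_g^t\ne\{0\}}(M_gT_g^t)\times\R^m.
\end{equation}

\begin{lemma}\label{lem:closed}
The recursion \eqref{eq:test} is constant from $t=D-1$ on. The pair $(S,i)$ is closed if and only if $T_h^{D-1}\subseteq V_h$ for all $h$. If it is not closed, an uncovered pair is reached by taking at most $D-1$ successors.
\end{lemma}

\begin{proof}
By induction, $T_h^t$ is the sum of the spaces $S'\times\R^m$ over all pairs $(S',h)$ reached in at most $t$ moves. The number $\sum_h\dim T_h^t$ lies between $1$ and $D$, and it increases strictly until the recursion becomes constant. All three claims follow.
\end{proof}

This test also uses only the memory, because it can be stopped as soon as some $T_h^t\not\subseteq V_h$.

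\section{Q-learning}\label{sec:q}

We first state the algorithm and prove that it reaches the optimal input in finite time. We then bound the state and the cost along the whole trajectory.

\subsection{Implementation of algorithm}

Algorithm~\ref{alg} carries a subspace $S_k$ that contains $x_k$. We write $\sQ_k$ and $\sJ_k$ for the limiting forms of the pair $(S_k,\theta_k)$, computed with the memory held at time $k$. The corresponding iterates are $\sQ_k^j$ and $\sJ_k^j$.

\begin{algorithm}[ht]
\caption{Q-learning on the span of the data}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Parameter:} $\varepsilon>0$. Put $\eta_k=\varepsilon/[4(d+1)(k+1)(k+2)]$.
\Statex \textbf{Initialization:} $S_0=\spn\{x_0\}$.
\For{$k=0,1,2,\dots$}
\If{$(S_k,\theta_k)$ is closed}
\State Apply $u_k=\arg\min_u\sQ_k(x_k,u)$.
\Else
\State Apply $u_k$ drawn uniformly from $\{u:\sQ_k(x_k,u)\le\sJ_k(x_k)+\eta_k\}$.
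\EndIf
\If{$(S_k,\theta_k)$ is covered}
\State Set $S_{k+1}=M_{\theta_k}(S_k\times\R^m)$, using the memory.
\Else
\State Store $(z_k,x_{k+1})$ under mode $\theta_k$ and set $S_{k+1}=\spn\{x_{k+1}\}$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The sampling set is an ellipsoid with nonempty interior, so a sampled input has a conditional density. A step at an uncovered pair is called an \emph{update}. A \emph{phase} starts at time $0$ or just after an update, and ends with the next update if there is one. The memory is constant during a phase. Given the first state of the phase, its subspaces and its end time depend only on the modes, and not on the inputs.

\subsection{Convergence of algorithm}

\begin{lemma}\label{lem:rank}
Almost surely, $z_k\notin V_{\theta_k}$ at every update. Consequently there are at most $d$ updates.
\end{lemma}

\begin{proof}
Fix $s\le k$, and condition on the mode sequence and on $\omega_0,\dots,\omega_{s-1}$. This determines whether a phase starts at $s$ and ends at $k$. Suppose that it does. None of its pairs is closed, so $(u_s,\dots,u_k)$ has a joint density.

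Let $\Lambda(c,u_s,\dots,u_k)$ be the state--input vector at time $k$ produced from the state $cx_s$ at time $s$. The map $\Lambda$ is linear, and its range is $S_k\times\R^m$ by construction. This range is not contained in $V_{\theta_k}$. Hence some linear functional $f$ vanishes on $V_{\theta_k}$ and has $f\circ\Lambda\ne0$. The affine function $f(\Lambda(1,\cdot))$ is not identically zero, so its zero set is a null set. Thus $f(z_k)\ne0$ almost surely. A countable union over $(s,k)$ completes the proof.
\end{proof}

\begin{theorem}\label{th:conv}
Under Assumptions~\ref{as:stab} and~\ref{as:info}, let $\tau$ be the first time at which the pair $(S_k,\theta_k)$ of Algorithm~\ref{alg} is closed. Then $\E\tau\le dD\,p^{1-D}$, and the following statements hold almost surely.
\begin{enumerate}
\item[(a)] At most $d$ samples are added to the memory, and $u_k=-K_{\theta_k}x_k$ for all $k\ge\tau$.
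\item[(b)] At every time and in every mode, $\dim V_i$ is the largest data rank that any input sequence could produce from the same initial memory, initial state and mode sequence. Once all $V_i=\R^l$, the iteration \eqref{eq:dvi} with $S=\R^n$ yields the full gains $K_1,\dots,K_N$ in the limit.
\item[(c)] Suppose that $\Phi$ is irreducible, and that $C_1=\dots=C_N=\R^n$ is the only family of subspaces with $A_iC_i+\operatorname{Im}B_i\subseteq C_h$ whenever $p_{ih}>0$. Then all $V_i=\R^l$ at time $\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b\ge0$ be an integer. On $\{\tau>bD\}$, Lemma~\ref{lem:closed} shows that an update occurs in $\{bD,\dots,bD+D-1\}$ with conditional probability at least $p^{D-1}$. Lemma~\ref{lem:rank} then gives
\[
\E\tau\le D\sum_{b\ge0}\Prob[\tau>bD]\le dD\,p^{1-D}.
\]
All pairs from time $\tau$ on are closed. By Lemma~\ref{lem:vi}, $\sQ_k(x_k,\cdot)$ is then the true optimal Q-function at $x_k$. This proves (a).

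For (b), fix the mode sequence, and modify the algorithm by adding independent standard Gaussian noise to the inputs from time $\tau$ on. The memory is unchanged, since all later pairs are covered. At a covered step $z_k\in V_{\theta_k}$. Therefore $V_i$ at time $k$ is spanned by the initial samples and all $z_t$ with $t<k$ and $\theta_t=i$. These vectors are affine functions of $(u_0,\dots,u_{k-1})$, which now has a joint density. A minor that is nonzero for some inputs is a nonzero polynomial, and so is nonzero almost surely. This proves maximality of the rank. If all $V_i=\R^l$, every pair is closed and Lemma~\ref{lem:vi} applies.

For (c), run \eqref{eq:test} from $(S_\tau,\theta_\tau)$. By irreducibility, every limiting space has the form $C_h\times\R^m$. Since the limit is a fixed point, $A_iC_i+\operatorname{Im}B_i\subseteq C_h$ whenever $p_{ih}>0$. Hence $C_h=\R^n$, and Lemma~\ref{lem:closed} gives $V_h=\R^l$.
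\end{proof}

\begin{remark}\label{rem:source}
The regression of \citet{badfar} can be invertible only if the vectors $z_k$ span $\R^l$ in each mode. Indeed, a relation $f^Tz_k=0$ gives the linear relation $(f^Tz_k)^2=0$ among the quadratic regressors. Thus, whenever their method can complete its first iteration along a mode sequence, part~(b) already provides all the iterates $H^j$, and with them the conclusion of their Theorem~3, with no further data.
\end{remark}

\subsection{Stability and cost during learning}

Number the phases $a=0,\dots,d$. Let $s_a$ and $t_a$ be the first and last times of phase $a$, so that $s_{a+1}=t_a+1$, and let $\cT_a$ be its set of times. These times may be infinite, and $t_d=\infty$ almost surely. A quantity evaluated at an infinite time is taken to be zero. Define
\[
c_a=\E\sum_{k\in\cT_a}r(z_k,\theta_k),\qquad
v_a=\E\big[x_{s_a}^TP_{\theta_{s_a}}x_{s_a}\big],\qquad
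\varepsilon_a=\E\sum_{k\in\cT_a}\eta_k.
\]
Then $\J=\sum_ac_a$, $v_0=\J^*$, and $\sum_a\varepsilon_a=\varepsilon/[4(d+1)]$.

A \emph{trial trajectory} for phase $a$ is a sequence $\xi_k=(x_k',u_k')$, $k\in\cT_a$, adapted to $\cF_k^+$, with $x'_{s_a}=x_{s_a}$ and $x'_{k+1}=M_{\theta_k}\xi_k$. It runs over the same random interval as the actual trajectory $z$. The trial trajectories form an affine space, and each satisfies $x'_k\in S_k$. Put
\[
\cC(\xi)=\E\sum_{k\in\cT_a}r(\xi_k,\theta_k),\qquad
\cD(\xi)=\E\big[\xi_{t_a}^T(H_{\theta_{t_a}}-W_{\theta_{t_a}})\xi_{t_a}\big].
\]
We have $\cC(z)=c_a$. Since $H_i-W_i=M_i^T\cE_i(P)M_i$, we also have $\cD(z)=v_{a+1}$. Let $\xi^*$ be the trial trajectory with $u'_k=-K_{\theta_k}x'_k$.

Below, one-step inequalities are summed over a phase. All terms are nonnegative, so this is justified by summing up to a finite time and then letting that time tend to infinity.

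\begin{lemma}\label{lem:phase}
If $v_a<\infty$, then $\cC(z)\le\cC(\xi)+\varepsilon_a$ for every trial trajectory $\xi$, and $\cC(\xi^*)+\cD(\xi^*)\le v_a$. In particular, $c_a\le v_a+\varepsilon_a$.
\end{lemma}

\begin{proof}
On $\{k\in\cT_a\}$, the pair $(S_k,\theta_k)$ is covered exactly when $k<t_a$. Hence \eqref{eq:dvi} reads
\begin{equation}\label{eq:step}
r(\xi_k,\theta_k)+\E\big[\mathbf 1_{\{k<t_a\}}\sJ^j_{k+1}(x'_{k+1})\mid\cF_k^+\big]=\sQ_k^{j+1}(\xi_k)\ge\sJ_k^{j+1}(x'_k).
\end{equation}
Iterating this from $k=s_a$ gives $\cC(\xi)\ge\E[\sJ^j_{s_a}(x_{s_a})]$ for every $j$. Thus $\cC(\xi)\ge\hat c$, where $\hat c=\E[\sJ_{s_a}(x_{s_a})]\le v_a$.

For the actual trajectory, use the limiting version of the equality in \eqref{eq:step} together with $\sQ_k(z_k)\le\sJ_k(x_k)+\eta_k$. Summing over the phase gives $\cC(z)\le\hat c+\varepsilon_a$, which proves the first claim. Along $\xi^*$ we have
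\[
r(\xi_k^*,\theta_k)+\E\big[(x'_{k+1})^TP_{\theta_{k+1}}x'_{k+1}\mid\cF_k^+\big]=(x'_k)^TP_{\theta_k}x'_k.
\]
Summing this identity over the phase proves the second claim.
\end{proof}

Define $F_j=F_j(\kappa)$ by
\begin{equation}\label{eq:F}
F_0=1,\qquad F_{j+1}=\varphi(F_j),\qquad \varphi(F)=\frac{(1+\kappa F)^2}{4\kappa F}=\frac{\kappa F}{4}+\frac12+\frac1{4\kappa F}.
\end{equation}
The value $\varphi(F)$ increases with $\kappa F\ge1$, and $\varphi(1)\ge1$. Hence $F_j$ is nondecreasing in both $j$ and $\kappa$. For $\kappa<4$, the only positive fixed point of $\varphi$ is $1/(2\sqrt\kappa-\kappa)\ge1$. Together with the last expression in \eqref{eq:F}, this gives
\begin{equation}\label{eq:regimes}
\begin{aligned}
&F_j\uparrow\frac1{2\sqrt\kappa-\kappa}&&\text{if }1\le\kappa<4,\\
&1+\frac j2\le F_j\le1+\frac{9j}{16}&&\text{if }\kappa=4,\\
&\Big(\frac\kappa4\Big)^j\le F_j\le\frac{\kappa-1}{\kappa-4}\Big(\frac\kappa4\Big)^j&&\text{if }\kappa>4.
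\end{aligned}
\end{equation}

\begin{lemma}\label{lem:kant}
Suppose that all $Q_i\succ0$ and that $v_a<\infty$. Then, for every $F\ge1$,
\[
\sqrt{c_a+Fv_{a+1}}\le\sqrt{\varphi(F)}\,\big(\sqrt{v_a}+2\sqrt{\varepsilon_a}\big).
\]
\end{lemma}

\begin{proof}
On the linear span of $z$ and $\xi^*$, both $\cC$ and $\cD$ are finite nonnegative quadratic forms. They satisfy $\cD\le(\kappa-1)\cC$, because $H_i-W_i\preceq(\kappa-1)W_i$. Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $\cC$.

Let $\hat\xi$ minimize $\cC$ over the trial trajectories $\xi^*+\mu(z-\xi^*)$, $\mu\in\R$. Then $\langle\hat\xi,z-\xi^*\rangle=0$. With Lemma~\ref{lem:phase}, this gives
\begin{equation}\label{eq:orth}
\langle\hat\xi,\xi^*\rangle=\cC(\hat\xi),\qquad \cC(z-\hat\xi)=\cC(z)-\cC(\hat\xi)\le\varepsilon_a.
\end{equation}
For $\lambda>0$, the triangle and Cauchy--Schwarz inequalities, followed by \eqref{eq:orth} and Lemma~\ref{lem:phase}, yield
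\begin{align*}
\cD(\hat\xi)
&\le\Big(\sqrt{(\kappa-1)\,\cC(\hat\xi-\lambda\xi^*)}+\lambda\sqrt{\cD(\xi^*)}\Big)^2\\
&\le\kappa\big[\cC(\hat\xi-\lambda\xi^*)+\lambda^2\cD(\xi^*)\big]
\le\kappa\big[(1-2\lambda)\,\cC(\hat\xi)+\lambda^2v_a\big].
\end{align*}
Choose $\lambda=(1+\kappa F)/(2\kappa F)$, so that $1+\kappa F(1-2\lambda)=0$. Then
\[
(\cC+F\cD)(\hat\xi)\le\kappa F\lambda^2v_a=\varphi(F)\,v_a.
\]
Moreover, \eqref{eq:orth} gives $(\cC+F\cD)(z-\hat\xi)\le\kappa F\varepsilon_a\le4\varphi(F)\varepsilon_a$. The triangle inequality for the seminorm $\sqrt{\cC+F\cD}$ finishes the proof.
\end{proof}

\begin{theorem}\label{th:cost}
Under Assumptions~\ref{as:stab} and~\ref{as:info}, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] If the plant is mean-square detectable, the closed loop is mean-square stable. More precisely, for a constant $C$ depending only on $A,B,Q,R,\Phi$,
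\[
\J+\sum_{k=0}^\infty\E\|x_k\|^2\le C(\|x_0\|^2+\varepsilon).
\]
\item[(b)] If all $Q_i\succ0$ and the condition number is $\kappa$, then
\[
\J\le F_d(\kappa)\big(\sqrt{\J^*}+\sqrt\varepsilon\big)^2.
\]
In particular, for $x_0\ne0$ and $\delta>0$, the choice $\varepsilon=\delta^2x_0^TQ_{\theta_0}x_0$ gives $\J\le(1+\delta)^2F_d(\kappa)\,\J^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let the matrices $\bar A_i=A_i-L_iQ_i^{1/2}$ define a mean-square stable MJLS, and let $x^TY_ix$ be the expected sum of its squared state norms from $(x,i)$. Then $Y_i=I+\bar A_i^T\cE_i(Y)\bar A_i$. We have $M_iz=\bar A_ix+(L_iQ_i^{1/2}x+B_iu)$, and the squared norm of the term in parentheses is at most a constant times $r(z,i)$. Young's inequality, with the factor $1+1/(2\|Y\|)$ on the first term, gives a constant $b$ such that
\begin{equation}\label{eq:diss}
(M_iz)^T\cE_i(Y)(M_iz)+\tfrac12\|x\|^2\le x^TY_ix+b\,r(z,i)\qquad\text{for all }z,i.
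\end{equation}
Put $\gamma_a=\E[x_{s_a}^TY_{\theta_{s_a}}x_{s_a}]$, so that $v_a\le\|P\|\gamma_a$. If $\gamma_a<\infty$, Lemma~\ref{lem:phase} and the sum of \eqref{eq:diss} over the phase give
\[
c_a\le\|P\|\gamma_a+\varepsilon,\qquad \gamma_{a+1}+\tfrac12\E\sum_{k\in\cT_a}\|x_k\|^2\le\gamma_a+bc_a.
\]
Since $\gamma_0\le\|Y\|\|x_0\|^2$ and there are at most $D+1$ phases, induction on $a$ proves (a).

(b) The plant is detectable, so all $v_a$ are finite by the preceding argument. Let $\rho_a=\sum_{j=a}^dc_j$ and $\beta_a=2\sum_{j=a}^d\sqrt{\varepsilon_j}$. We show by backward induction that
\[
\sqrt{\rho_a}\le\sqrt{F_{d-a}}\,(\sqrt{v_a}+\beta_a).
\]
For $a=d$ this follows from Lemma~\ref{lem:phase}. Suppose it holds for $a+1$, and put $F=F_{d-a-1}$. The triangle inequality in $\R^2$, Lemma~\ref{lem:kant} and $F\le F_{d-a}$ give
\[
\sqrt{\rho_a}\le\sqrt{c_a+Fv_{a+1}}+\sqrt F\,\beta_{a+1}\le\sqrt{F_{d-a}}\,(\sqrt{v_a}+\beta_a).
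\]
Finally, $\beta_0^2\le4(d+1)\sum_a\varepsilon_a=\varepsilon$. The last assertion follows from $\J^*\ge x_0^TQ_{\theta_0}x_0$.
\end{proof}

\begin{remark}[Finitely many iterations]
Suppose that all $Q_i\succ0$ and that a bound $\bar\kappa\ge\kappa$ is known. Lemma~\ref{lem:vi} gives $\sQ_{S,i}-r\le(1-1/\bar\kappa)\sQ_{S,i}$. An induction in the style of relaxed dynamic programming \citep{lincoln} then gives
\[
\sQ^j_{S,i}\ge\big[1-(1-1/\bar\kappa)^j\big]\sQ_{S,i}.
\]
Take $j\ge\bar\kappa\ln(2+4\bar\kappa\,x_k^TQ_{\theta_k}x_k/\eta_k)$. Since $\sJ_k(x_k)\le\bar\kappa\,x_k^TQ_{\theta_k}x_k$, every $u$ with $\sQ_k^j(x_k,u)\le\sJ_k^j(x_k)+\eta_k/4$ lies in the ellipsoid of Algorithm~\ref{alg}. Sampling from this smaller set before $\tau$ preserves both theorems. Truncating after $\tau$ as well preserves Theorem~\ref{th:cost}, and the input then minimizes the true Q-function to within $\eta_k$ instead of exactly.
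\end{remark}

\begin{remark}[Computation]
Before $\tau$, $j$ iterations may involve up to $1+N+\dots+N^{j-1}$ pairs, and no polynomial running time is claimed. This planning is needed only for Theorem~\ref{th:cost}. The proof of Theorem~\ref{th:conv} applies to any inputs that have conditional densities before $\tau$. After $\tau$, it suffices to iterate at most $N$ quadratic forms, on the limiting spaces of \eqref{eq:test}.
\end{remark}

\section{Sharpness analysis}\label{sec:sharp}

The lower bounds in this section apply to all controllers, including randomized and model-based ones that know $\kappa$ and have unlimited computing power.

\subsection{Optimality of the cost ratio}

\begin{theorem}\label{th:exact}
Let $d\ge1$ and $\kappa>1$. Take $n=m=1$, $N=d$, $Q_i=R_i=1$, $x_0=1$, $\theta_0=1$, and the cyclic chain $1\to2\to\dots\to N\to1$. There is a finite family of mean-square stabilizable plants with condition number $\kappa$, sharing an initial memory with $d$ missing directions, such that every controller has $\J\ge F_d(\kappa)\,\J^*$ on at least one of them.
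\end{theorem}

\begin{proof}
For $i=1,\dots,N$, put
\[
f_i=F_{N-i},\qquad \nu_i=\frac{\kappa-1/f_i}{2},\qquad P_i=\frac{\kappa}{\kappa-\nu_i},
\]
and let $P_{N+1}=P_1$. We have $0\le\nu_i\le\kappa-1$. The upper bound is equivalent to $1/f_i\ge2-\kappa$. This is clear for $\kappa\ge2$, and follows from $1/f_i\ge2\sqrt\kappa-\kappa$ in \eqref{eq:regimes} otherwise. For signs $\sigma_i\in\{-1,1\}$, define
\[
A_i=\sigma_i\sqrt{\nu_i/P_{i+1}},\qquad B_i=\sqrt{(\kappa-1-\nu_i)/P_{i+1}}.
\]
Then $I+P_{i+1}M_i^TM_i=I+w_iw_i^T$, where $w_i=(\sigma_i\sqrt{\nu_i},\sqrt{\kappa-1-\nu_i})$. This matrix has eigenvalues $1$ and $\kappa$, and minimizing its quadratic form over $u$ gives $P_ix^2$. By Lemma~\ref{lem:model}, each plant is stabilizable with condition number $\kappa$ and $\J^*=P_1$. The initial memory of mode $i$ is the single sample $((0,1),B_i)$. It does not depend on the signs and leaves $N=d$ directions missing in total.

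Choose the signs independently and uniformly, and include them in all expectations. At time $k=i-1<N$, the pair $(x_k,u_k)$ is independent of $\sigma_i$. Hence $P_{i+1}\E x_{k+1}^2\ge\nu_i\E x_k^2$.

Let $\Sigma_k$ be the expected cost from time $k$ on. Lemma~\ref{lem:model} gives $\Sigma_N\ge P_{N+1}\E x_N^2$. If $\Sigma_i\ge f_iP_{i+1}\E x_i^2$, then
\[
\Sigma_{i-1}\ge(1+f_i\nu_i)\,\E x_{i-1}^2=\varphi(f_i)P_i\,\E x_{i-1}^2,
\]
because $1+f_i\nu_i=(1+\kappa f_i)/2$ and $\kappa-\nu_i=(1+\kappa f_i)/(2f_i)$. Backward induction gives $\Sigma_0\ge F_NP_1$. Some choice of signs attains at least this average.
\end{proof}

Theorems~\ref{th:cost} and~\ref{th:exact} identify $F_d(\kappa)$ as the infimum of the ratios that can be guaranteed in terms of $d$ and $\kappa$. By \eqref{eq:regimes}, it is bounded in $d$ for $\kappa<4$, linear for $\kappa=4$, and exponential with base $\kappa/4$ for $\kappa>4$.

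\subsection{Learning without initial data}

With an empty memory, Theorem~\ref{th:cost} gives a ratio $O(\kappa^{N(n+m)})$ as $\kappa\to\infty$. The next theorem shows that the product of the number of modes and the dimension is needed in the exponent. Its use of adaptive queries to a Gaussian matrix follows \citet{chen}.

\begin{theorem}\label{th:exponent}
Let all $p_{ih}>0$, let $Q_i=I$ and $R_i=I$, and let the initial memory be empty. Consider either of the following cases:
\begin{enumerate}
\item[(a)] $m\le n$, $N\ge3$, and $\alpha=(N-2)(n+m)$;
\item[(b)] $m=1$, $N>n$, and $\alpha=N(n+1)$.
\end{enumerate}
There are an initial condition with $\|x_0\|=1$ and constants $c,\kappa_0>0$, depending only on $N,n,m,\Phi$, with the following property. For every $\kappa\ge\kappa_0$ and every controller, some mean-square stabilizable plant with condition number at most $\kappa$ has $\J\ge c\,\kappa^\alpha\J^*$.
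\end{theorem}

\begin{proof}
\emph{Step 1: the plants.} A \emph{random mode} has $M_i=gU_iG_i$. Here $g\ge1$, the fixed matrix $U_i\in\R^{n\times m}$ has orthonormal columns, and the matrices $G_i=[G_i^x\ \ G_i^u]\in\R^{m\times l}$ have independent standard Gaussian entries.

In case (a), modes $1,\dots,N-2$ are random. The other two have $B_i=0$. The matrix $A_{N-1}$ is one half of the cyclic coordinate shift, and $A_N=\frac12e_1e_1^T$. Take $x_0=e_1$ and $\theta_0=N-1$.

In case (b), all modes are random, and $U_i$ is the unit vector in the direction $(1,i,\dots,i^{n-1})$. Any $n$ of these vectors are linearly independent. Take $x_0=U_N$ and $\theta_0=1$.

For $L\ge1$, let $\mathcal A$ be the event that $\|G_i\|\le L$ and $\|(G_i^u)^{-1}\|\le L$ for all random modes. On $\mathcal A$, use $u=-(G_i^u)^{-1}G_i^xx$ in random modes and $u=0$ otherwise. This feedback at least halves the state norm at each step, so $P_i\preceq3L^4I$ and $H_i\preceq(1+3L^6g^2)I$. Set $g^2=(\kappa-1)/(3L^6)$ and $\kappa_0=1+3L^6$. On $\mathcal A$, the condition number is then at most $\kappa$, and $\J^*\le3L^4$.

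\emph{Step 2: one visit.} We run the controller on a test sequence of modes, specified in Step~3, which visits each random mode $l$ times in a fixed order. At visit $a$ to mode $i$, choose a unit vector $q_a$, orthogonal to the vectors $q_1,\dots,q_{a-1}$ from earlier visits to this mode, such that the current $z$ lies in $\spn\{q_1,\dots,q_a\}$. Then reveal $y_a=G_iq_a$. Each choice depends only on the seeds and on previously revealed vectors. By rotational invariance, $y_a$ is standard Gaussian and independent of that information.

Let $\Pi$ be the orthogonal projector onto $\spn\{q_1,\dots,q_{a-1}\}$. The quadratic form
\[
\Omega(z)=\|G_i\Pi z\|^2+\|(I-\Pi)z\|^2
\]
is determined before the visit. We have $G_iz=\mu+sy_a$, where $\mu=G_i\Pi z$ and $s=q_a^Tz$, and $\Omega(z)=\|\mu\|^2+s^2$. For $0<\delta\le1/4$,
\begin{equation}\label{eq:ball}
\Prob\big[\|G_iz\|^2<\delta^2\Omega(z)\big]\le2\sqrt\delta.
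\end{equation}
To see this, condition on $\mu$ and $s$, normalize $\Omega(z)=1$ (the case $\Omega(z)=0$ is trivial), and project onto a line containing $\mu$. If $|s|\ge\sqrt\delta$, the bound on the Gaussian density gives \eqref{eq:ball}. Otherwise $\|\mu\|-\delta>1/2$, and Chebyshev's inequality gives the bound $4\delta\le2\sqrt\delta$.

Let $\mathcal B$ be the event that $\|G_iz\|^2\ge\delta^2\Omega(z)$ at all $\alpha$ visits, and that $[y_1\ \cdots\ y_m]$ has least singular value at least $\delta$ in every random mode. By a union bound, we can fix $L$ and $\delta$, depending only on $N,n,m$, so that $\Prob[\mathcal A\cap\mathcal B]\ge1/2$. On $\mathcal B$, the number of eigenvalues of $\Omega$ that are at least $\delta^2$ is no smaller than
\begin{equation}\label{eq:count}
\min(a-1,m)+(l-a+1)\ge m+1.
\end{equation}

\emph{Step 3: the test sequence.} We arrange that, on $\mathcal B$, each visit multiplies $\|x\|^2$ by at least $c_1g^2$, where $c_1>0$ depends only on $N,n,m$.

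In case (a), the first step leaves a state of norm $1/2$. Visit the random modes in turn, $l$ times each. For an upcoming visit, put $\Psi(x)=\min_u\Omega(x,u)$. The form $\Omega(x,u)-\Psi(x)$ is nonnegative and has rank at most $m$. By \eqref{eq:count} and Weyl's inequality, a leading unit eigenvector $w$ of $\Psi$ satisfies
\[
\Omega(x,u)\ge\delta^2(w^Tx)^2\qquad\text{for all }x,u.
\]
Before the visit, use the two fixed modes to shift the largest coordinate of the current state $x$ to position one, delete the other coordinates, and shift it to the position of the largest coordinate of $w$. Here size means absolute value. This takes at most $2n-1$ steps and does not depend on the inputs. The resulting state $x'$ satisfies $|w^Tx'|\ge4^{-n}\|x\|/n$. The state after the visit therefore has norm at least $g\delta^24^{-n}\|x\|/n$.

In case (b), begin with $1,\dots,N,1,\dots,N$. If $n\ge2$, continue along an Euler circuit, starting at $N$, of the directed graph with arcs $i\to i+h\pmod N$ for $h\in\{2,\dots,n-1\}\cup\{N-1\}$. The circuit exists because the graph is balanced and the offset $N-1$ makes it strongly connected. After mode $j$, the state is a multiple of $U_j$. Since $N>n$, mode $i$ is thus entered first twice along $U_{i-1}$ (with $U_0=U_N$), and then once along each of $n-1$ other distinct vectors $U_j$.

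At visit $a$, choose $q_a$ within the product of $\R$ and the span of the entry directions used so far for that mode, including the current one. This is possible because that space has dimension $\max(a,2)$. For $a\le2$, the left side of \eqref{eq:count} equals $l$, so $\Omega(z)\ge\delta^2\|x\|^2$. For $a\ge3$, the entry direction is new, so $\Omega(z)\ge\|(I-\Pi)z\|^2\ge\beta^2\|x\|^2$. Here $\beta>0$ is the least distance of a vector $U_j$ from the span of $n-1$ others. This gives the required growth at every visit.

\emph{Step 4: the actual chain.} In both cases the test sequence has length at most $t=2n\alpha+1$, and on $\mathcal B$ its final state satisfies $\|x\|^2\ge(c_1g^2)^\alpha/4$. For fixed $G$ and fixed seeds, the test sequence is a single word. The actual chain is independent of both and follows this word with probability at least $p^t$. Writing $\J(G)$ for the cost on the plant defined by $G$, we obtain
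\[
\E\big[\mathbf 1_{\mathcal A}\J(G)\big]\ge\tfrac18\,p^t(c_1g^2)^\alpha.
\]
Some $G\in\mathcal A$ has at least this cost. Since $g^2\ge\kappa/(6L^6)$ and $\J^*\le3L^4$, the theorem follows.
\end{proof}

In case (b), Theorems~\ref{th:cost} and~\ref{th:exponent} show that the minimax cost ratio is $\Theta(\kappa^{N(n+1)})$ as $\kappa\to\infty$, with $N,n,\Phi$ fixed.

\subsection{Examples}\label{sec:examples}

\begin{example}[Failure of the rank condition]
Take $N=1$, $A=\operatorname{diag}(2,0)$, $B=x_0=e_1$ and identity weights. The second state coordinate is always zero. By Remark~\ref{rem:source}, the regression of \citet{badfar} is singular for every input. Theorems~\ref{th:conv}(a) and~\ref{th:cost} still apply.
\end{example}

\begin{example}[Waiting for data]
Take a scalar plant with two modes, $A_i=2$, $B_i=Q_i=R_i=1$, all $p_{ih}=1/2$, $x_0=1$ and $\theta_0=1$. Run the algorithm of \citet{badfar} with zero initial gains and independent zero-mean excitation. It makes no update until mode $2$ has occurred. The event $\theta_0=\dots=\theta_k=1$ has probability $2^{-k}$, and the conditional mean of $x_k$ on it is $2^k$. Hence $\E x_k^2\ge2^k$, and the cost before the first update has infinite mean. Algorithm~\ref{alg} has finite cost on this plant.
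\end{example}

\begin{example}[Role of the remaining assumptions]
Theorem~\ref{th:cost}(a) fails without detectability. For the scalar plant $A=2$, $B=R=1$, $Q=0$, the optimal gain is zero and is not stabilizing.

Knowledge of $\Phi$ cannot be dropped from that theorem either, as a standard two-point argument shows. Write the state as $(a,b)$. Let mode $1$ map it to $(a+u,a-u)$, mode $2$ to $(\sqrt2a,0)$, and mode $3$ to $(\sqrt2b,0)$. Mode $1$ is followed by mode $2$ with probability $q$ and by mode $3$ otherwise, and both return to mode $1$. For $q\in\{0.1,0.9\}$, the input $u=(1-2q)a$ multiplies $\E a^2$ by $8q(1-q)=0.72$ per round. Both plants are therefore stabilizable.

Now start from $(1,0)$ in mode $1$, and fix the seeds of a controller that does not know $q$. Since $2(a+u)^2+2(a-u)^2\ge4a^2$, the sum of the final values of $a^2$ over all mode sequences of $t$ rounds is at least $4^t$. For each sequence, the average of its two probabilities is at least their geometric mean $0.3^t$. The average of the two second moments is thus at least $1.2^t$, and no controller stabilizes both plants in mean square.
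\end{example}

\section{Conclusion}\label{sec:conclusion}

For a noise-free, mean-square stabilizable MJLS with measured state and mode and known transition probabilities, Q-learning can reach the exactly optimal input in finite time without a rank condition. Under detectability, the plant remains mean-square stable while it is being learned. For positive definite state weights, the best possible bound on the cost ratio in terms of $d$ and $\kappa$ is $F_d(\kappa)$. The paper leaves open whether this ratio can be attained with polynomial computation, how to treat disturbances, and what the exact exponent is without initial data for general $N,n,m$.

\end{document}
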